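# Sharp limits of BEC-type model selection in supervised classification under local misspecification

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Bayesian Entropy Criterion (BEC) of Bouchard and Celeux selects a generative classifier from two maximized likelihoods, one with the labels and one without. We determine how well any rule of this kind can perform. The rule may be an arbitrary function of the joint and marginal likelihoods at the two estimates and at a fixed number of EM iterates. The setting is asymptotic: there are finitely many regular models, misspecified at scale $n^{-1/2}$, and the labels carry at most a fraction $\lambda\in(0,1)$ of the information. We study oracle inequalities for the excess conditional log-loss that hold with high probability, with a remainder free of the model dimensions and of the sampling law.

The best leading constant is $(1+\lambda)/(1-\lambda)$, and the criterion $\mathrm{AIC}_{\rm cond}$ attains it. For nested models it is the same up to $\lambda=1/2$. Beyond that point it is $(2-\lambda+\sqrt{8\lambda-7\lambda^2})/(2-2\lambda)$, attained by a new plateau rule that uses $\lambda$. BEC itself has no finite constant, even for two nested models. The lower bounds come from two-class Gaussian examples and hold for the excess error rate too. A criterion outside this class, based on two random imputations of the labels, has constant one.

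**Key-words:** Generative classification, BEC, Oracle inequality, Minimax lower bound, Missing information, EM algorithm.

## 1 Introduction

A generative classifier is fitted to the joint law of predictors and labels, but it is judged on its predictions of the labels. When several generative models compete, the classical criteria AIC [1] and BIC [13] therefore measure the wrong kind of fit. Cross-validation measures the right one, at the cost of refitting each model many times. This paper asks how much accuracy is necessarily lost when cross-validation is replaced with a formula involving a few likelihood values. We first recall the formulas in use.

Write $\ell_J(\theta)=\log p(\mathbf x,\mathbf y|\theta)$, $\ell_X(\theta)=\log p(\mathbf x|\theta)$ and $\ell_C=\ell_J-\ell_X$ for the joint, marginal and conditional log-likelihoods. In model $m$, let $\hat\theta_m$ maximize $\ell_J$ and let $\tilde\theta_m$ maximize $\ell_X$. One approach penalizes $\ell_C(\hat\theta_m)$ by the number of parameters, as in [7]. Bouchard and Celeux [4] obtained a penalty that counts no parameters:

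$$\mathrm{BEC}(m)=\ell_C(\hat\theta_m)-\mathrm{pen}(m),\qquad \mathrm{pen}(m)=\ell_X(\tilde\theta_m)-\ell_X(\hat\theta_m). \tag{1}$$

They compute $\tilde\theta_m$ by running EM from $\hat\theta_m$. Their theory gives consistency when exactly one candidate is true, and an asymptotic tie in the mean between two nested true models. To break the tie, they advise taking the simplest model on a plateau of BEC values. They also suggest looking for a cheaper substitute for $\tilde\theta_m$.

Vandewalle, Biernacki, Celeux and Govaert [16] later derived a more parsimonious criterion from the predictive deviance. For a fully labelled sample it reads

$$\mathrm{AIC}_{\rm cond}(m)=2\ell_C(\hat\theta_m)-4\,\mathrm{pen}(m). \tag{2}$$

To our knowledge, the theory of both criteria is confined to collections containing a true model, and no lower bound is known for criteria of this type.

We compare the loss of the selected model with that of the best candidate, when all candidates may be slightly wrong. We find the optimal constant in this comparison over all rules that read the likelihood values behind (1) and (2), including those of the first $N$ steps of EM. The obstacle is that estimation noise and misspecification both separate $\tilde\theta_m$ from $\hat\theta_m$. Only the noise should be penalized, because the conditional likelihood already reflects the misspecification. We construct examples in which the likelihood values cannot tell the two apart.

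The closest lower bound we know is due to Arlot [2]. In heteroscedastic regression, he shows that penalties depending only on the dimension lose a factor larger than one. Here the rule need not be a penalization, it has access to a data-dependent measure of complexity, and the factor is found exactly. The doubling of the penalty from (1) to (2) recalls the relation between minimal and optimal penalties of Birgé and Massart [3]. Criteria that use information matrices, such as those of [9, 14], lie outside the class studied here.

Section 2 defines the class of rules and states the main theorem. Section 3 describes what the likelihoods measure. Section 4 proves the upper bounds, and Section 5 constructs the examples and proves the lower bounds. Section 6 discusses their scope.

## 2 Generative classifiers and likelihood rules

The learning sample consists of $n$ independent copies of $(X,Y)$, where $Y$ takes finitely many values. The candidate models are numbered $1,\dots,M$. Let $\theta_m^{(0)}=\hat\theta_m$, let $\theta_m^{(t)}$ be the $t$-th EM iterate for the marginal likelihood, and write $\theta_m^{(\infty)}=\tilde\theta_m$. If the marginal likelihood has several maxima, $\tilde\theta_m$ may be a local one, provided that $\mathrm{pen}(m)\ge0$ and condition (R2) below holds.

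The *record of order $N$* is the array

$$\big(\ell_J(\theta_m^{(t)}),\ \ell_X(\theta_m^{(t)})\big),\qquad 1\le m\le M,\quad t\in\{0,1,\dots,N,\infty\}.$$

A *likelihood rule* selects $\hat m$ as a measurable, possibly randomized, function of the record of some fixed order $N$. The function may depend in any way on $n$, on the collection of models and on the bound $\lambda$ defined below. This covers AIC, BIC, BEC and $\mathrm{AIC}_{\rm cond}$, as well as versions in which EM is stopped or extrapolated after $N$ steps.

We use local misspecification in the sense of [8], so that bias and variance have the same order. Every model contains a density $p_0$ at an interior point $\theta_m^0$, and the sample is drawn from a density $p_n$ close to $p_0$. On the space of centered functions in $L^2(p_0)$, with norm $|\cdot|$, define

$$\Pi f=f-\mathbb E_0[f|X],\qquad Z_n(f)=n^{-1/2}\sum_{i}f(x_i,y_i).$$

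The operator $\Pi$ is an orthogonal projection. Let $V_m$ be the span of the joint scores of model $m$ at $\theta_m^0$, assumed linearly independent, and let $E_m$ be the orthogonal projection on $V_m$. If $v\in V_m$ has coefficient vector $\gamma$ in these scores, put $\theta_m(v)=\theta_m^0+\gamma/\sqrt n$.

The problem is *regular* if the usual second-order expansions hold for some centered $h\in L^2(p_0)$.

- **(R1)** Under $p_0$, $\sum_i\log(p_n/p_0)(x_i,y_i)=Z_n(h)-|h|^2/2+o_P(1)$.
- **(R2)** Under $p_0$, uniformly for bounded $v\in V_m$, we have $\ell_J(\theta_m(v))-\ell_J(\theta_m^0)=Z_n(v)-|v|^2/2+o_P(1)$. The same holds for $\ell_X$ with $(I-\Pi)v$ on the right side. The estimates $\hat\theta_m,\tilde\theta_m$ are $\sqrt n$-consistent and, with probability tending to one, maximize their likelihoods on a neighborhood of $\theta_m^0$.
- **(R3)** Uniformly for bounded $v\in V_m$, $2n\,\mathbb E_{p_n}\log\{p_n(Y|X)/p(Y|X,\theta_m(v))\}\to|\Pi(h-v)|^2$.

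The eigenvalues of $\Lambda_m=E_m\Pi E_m$ on $V_m$ are the fractions of information lost with the labels. The largest is the local convergence rate of EM [6]. For $0<\lambda<1$, let $\mathcal P(\lambda)$ be the class of regular problems with $\|\Lambda_m\|\le\lambda$ for all $m$. Let $\mathcal N(\lambda)$ be the subclass in which the models and the spaces $V_m$ increase with $m$.

The loss of a model is its rescaled excess conditional log-loss on a new observation,

$$L_n(m)=2n\,\mathbb E_{p_n}\Big[\log\frac{p_n(Y|X)}{p(Y|X,\hat\theta_m)}\ \Big|\ \hat\theta_m\Big].$$

We also write $L_n'(m)$ for $2n$ times the excess of its error rate over the Bayes error rate.

A selection rule has *factor* $K$ on a class if, for every $M$ and $\delta>0$, there is a number $A$ such that

$$\limsup_{n\to\infty}\ \mathbb P\Big(L_n(\hat m)>K\min_m L_n(m)+A\Big)\le\delta \tag{3}$$

for every problem of the class with $M$ models. Thus $A$ cannot depend on $h$ or on the dimensions of the models. The *oracle constant* of the rule is the infimum of its factors. Throughout, we put

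$$\kappa=\frac{\lambda}{1-\lambda},\qquad a=\min\Big\{2,\ \frac{1+\sqrt{1+8/\kappa}}2\Big\}. \tag{4}$$

Then $1<a\le2$ and $a(a-1)\kappa\le2$, the latter with equality when $\lambda\ge1/2$.

**Theorem.** *Let $0<\lambda<1$.*

1. *The smallest oracle constant of a likelihood rule on $\mathcal P(\lambda)$ is $1+2\kappa=(1+\lambda)/(1-\lambda)$. It is attained by $\mathrm{AIC}_{\rm cond}$.*
2. *The smallest oracle constant of a likelihood rule on $\mathcal N(\lambda)$ is*
$$1+a\kappa=\begin{cases}\dfrac{1+\lambda}{1-\lambda}&\text{if }\lambda\le1/2,\\[3mm] \dfrac{2-\lambda+\sqrt{8\lambda-7\lambda^2}}{2(1-\lambda)}&\text{if }\lambda\ge1/2.\end{cases}$$
3. *A rule that reads only the values $\ell_J(\hat\theta_m)$ and $\mathrm{BEC}(m)$ has no finite factor on $\mathcal N(\lambda)$. Neither has a rule that reads only the values $\ell_J(\hat\theta_m)$ and $\ell_C(\hat\theta_m)$.*

The upper bounds are Propositions 1 and 2. The lower bounds are Propositions 5, 6 and 7.

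## 3 Asymptotic behavior of the likelihoods

Let $\ell_C^*=\sum_i\log p_0(y_i|x_i)$, and put

$$D_n(m)=2\{\ell_C^*-\ell_C(\hat\theta_m)\},\qquad P_n(m)=2\,\mathrm{pen}(m).$$

We work in a finite-dimensional $\Pi$-invariant space containing $h$ and all the $V_m$. Define

$$r_m=\Pi(I-E_m)h,\qquad \Gamma_m=(I-\Lambda_m)^{-1/2}E_m\Pi(I-E_m),$$

$$B_m=|r_m|^2,\qquad T_m=\operatorname{tr}\Lambda_m,\qquad G_m=|\Gamma_mh|^2,\qquad R_m=B_m+T_m .$$

Here $B_m$ is a squared bias, $T_m$ is a variance and $R_m$ is the risk. The number $G_m$ is the part of the penalty caused by misspecification.

**Lemma 1.** *For a problem in $\mathcal P(\lambda)$, we have $0\le G_m\le\kappa B_m$. Let $\eta,\delta\in(0,1)$ and put*

$$b=(22+4\kappa)\,\eta^{-1}\log(6M/\delta),\qquad e_m=\eta R_m+b .$$

*With probability at least $1-\delta-o(1)$, there is a number $c$ such that, for all $m$,*

$$|L_n(m)-R_m|<e_m,\quad |D_n(m)-c-(B_m-T_m)|<e_m,\quad |P_n(m)-(G_m+T_m)|<e_m. \tag{5}$$

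PROOF. We drop the index $m$. We have $\Gamma h=(I-\Lambda)^{-1/2}E\Pi\,r$. The operator applied to $r$, multiplied by its transpose, equals $\Lambda(I-\Lambda)^{-1}$, whose norm is at most $\kappa$. Hence $G\le\kappa B$. Also $E\Pi(I-E)\Pi E=\Lambda-\Lambda^2$, so $\Gamma\Gamma^\top=\Lambda$.

By (R1) and Le Cam's lemmas [15, Chapter 6], the expansions (R2) hold under $p_n$, and $Z_n$ converges in law to $Z=h+\xi$ with $\xi$ standard Gaussian. The limiting joint and marginal log-likelihoods are maximized at

$$\hat v=EZ,\qquad \tilde v=(I-\Lambda)^{-1}E(I-\Pi)Z,\qquad\text{so that}\quad \hat v-\tilde v=(I-\Lambda)^{-1/2}\Gamma Z. \tag{6}$$

Therefore $(L_n,D_n,P_n)$ converges in law, jointly over the models, to

$$L=|r-\Pi E\xi|^2,\qquad D=|\Pi(I-E)Z|^2-|\Pi Z|^2,\qquad P=|\Gamma Z|^2 .$$

Let $c=|\Pi\xi|^2-|\Pi Z|^2$, which does not depend on the model. Since $\Pi(I-E)Z=r-\Pi E\xi+\Pi\xi$,

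$$D-c=L+2\langle r,\xi\rangle-2\langle\Pi E\xi,\xi\rangle .$$

The limiting versions of the three differences in (5) thus have the form $W=\langle Q\xi,\xi\rangle-\operatorname{tr}Q+\langle l,\xi\rangle$, where $(Q,l)$ is respectively

$$(\Lambda,\,-2Er),\qquad(\Lambda-\Pi E-E\Pi,\ 2(I-E)r),\qquad(\Gamma^\top\Gamma,\ 2\Gamma^\top\Gamma h).$$

The Frobenius norm satisfies $\|\Pi E\|_F^2=T$. In each case, therefore, $\|Q\|\le3$, $\|Q\|_F^2\le9T$ and $|l|^2\le4(1+\kappa)B$. Diagonalizing $Q$ gives, for $|s|\le1/12$,

$$\log\mathbb Ee^{sW}\le s^2\big(2\|Q\|_F^2+|l|^2\big)\le s^2(22+4\kappa)R .$$

Markov's inequality with $s=\pm\eta/(22+4\kappa)$ yields $\mathbb P(|W|\ge\eta R+b)\le\delta/(3M)$. A union bound proves (5) for the limit. The arrays satisfying (5) for some $c$ form an open set, so the portmanteau theorem completes the proof. □

Up to the errors in (5) and a constant common to all models, the lemma has three consequences.

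- The conditional deviance $D_n$ measures $B-T$, and so it rewards variance.
- The quantity $-2\,\mathrm{BEC}$ measures $B+G$. The variance cancels exactly, which extends the tie found in [4] to misspecified and non-nested models.
- The quantity $-\mathrm{AIC}_{\rm cond}$ measures $R+2G$. It charges the variance correctly, but it may charge the bias up to $1+2\kappa$ times.

## 4 Three criteria and their guarantees

In this section we obtain (3) with $A=A_0\log(6M/\delta)$ for $\delta\in(0,1)$, where $A_0$ depends only on $K$ and $\lambda$. By the first inequality in (5), it is enough to prove, for every model $k$, a bound

$$R_{\hat m}\le K_\eta R_k+O(b),$$

where $K_\eta$ tends to the announced constant as $\eta\to0$ and the implied constant depends only on $\eta$ and $\lambda$.

**Proposition 1.** *On $\mathcal P(\lambda)$, maximizing $\mathrm{AIC}_{\rm cond}$ has every factor $K>1+2\kappa$.*

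PROOF. The rule minimizes $D_n+2P_n$, and $R_m\le R_m+2G_m\le(1+2\kappa)R_m$. On the event (5) this gives $R_{\hat m}-3e_{\hat m}\le(1+2\kappa)R_k+3e_k$, that is,

$$(1-3\eta)R_{\hat m}\le(1+2\kappa+3\eta)R_k+6b.\qquad\square$$

For nested models the variance $T_m=\operatorname{tr}(\Pi E_m)$ is nondecreasing, and a rule can exploit this. With $a$ as in (4), define the *plateau rule*

$$\hat m=\min\Big\{i:\ \ell_C(\hat\theta_i)\ \ge\ \max_j\big[\ell_C(\hat\theta_j)-a\,\mathrm{pen}(j)\big]\Big\}. \tag{7}$$

It takes the simplest model whose unpenalized conditional likelihood reaches the best penalized value. Choosing the first acceptable model is the idea of Lepski's method [10], and of the informal advice in [4]. As $\lambda\to1$ we have $a\to1$, and the level to be reached becomes the maximum of BEC.

**Proposition 2.** *For $\lambda\ge1/2$, the plateau rule has every factor $K>1+a\kappa$ on $\mathcal N(\lambda)$.*

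PROOF. Here $\kappa\ge1$ and $a\kappa=2/(a-1)$. Take $\eta<(a-1)/3$ and work on the event (5). Let $D^*$ be the minimum of $D_n(m)-c+aP_n(m)$, attained at $j$. The selected model $i$ is the first one with $D_n(i)-c\le D^*$. Since $P_n(j)\ge0$, we have $i\le j$. Moreover,

$$R_i=(B_i-T_i)+2T_i\le D^*+2T_i+e_i. \tag{8}$$

Suppose that $k\ge i$. Then $T_i\le T_k$ and $D^*\le(1+a\kappa)B_k+(a-1)T_k+3e_k$. Since $a+1\le1+a\kappa$, inequality (8) gives

$$R_i\le(1+a\kappa)R_k+3e_k+e_i .$$

Suppose that $k<i$. Then $D^*<D_n(k)-c\le R_k+e_k$. On the other hand,

$$D^*\ge B_j+(a-1)T_j-3e_j\ge(a-1-3\eta)R_j-3b .$$

Using $T_i\le T_j\le R_j$ in (8), we obtain

$$R_i\le\Big(1+\frac2{a-1-3\eta}\Big)(R_k+e_k)+\frac{6b}{a-1-3\eta}+e_i .$$

In both cases the leading constant tends to $1+a\kappa$ as $\eta\to0$. □

The next criterion is not a likelihood rule. It shows that the constants of the theorem come from the restriction to the record. For each model, draw two independent label vectors $\mathbf y',\mathbf y''$ from $p(\cdot|\mathbf x,\hat\theta_m)$. Let $\hat\theta_m',\hat\theta_m''$ be the supervised estimates from $(\mathbf x,\mathbf y')$ and $(\mathbf x,\mathbf y'')$, and put

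$$P_n^*(m)=\log p(\mathbf x,\mathbf y'|\hat\theta_m')-\log p(\mathbf x,\mathbf y'|\hat\theta_m'').$$

Measuring missing information by a likelihood ratio between imputations is a device of Meng and Rubin [12] and of Chan and Meng [5].

**Proposition 3.** *On $\mathcal P(\lambda)$, maximizing $\ell_C(\hat\theta_m)-P_n^*(m)$ has every factor $K>1$.*

PROOF. Fix a model. Consider the reference law under which $(\mathbf x,\mathbf y)$ is a $p_0$-sample and $\mathbf y',\mathbf y''$ are drawn independently from $p_0(\cdot|\mathbf x)$. Condition (R2) applies to each of the three labelled samples. Their normalized sums converge to standard Gaussian vectors $Z,Z',Z''$ with a common $(I-\Pi)$-component and independent $\Pi$-components. Hence $P_n^*$ converges to $|E\Pi(Z'-Z'')|^2/2$. Jointly, the log-likelihood ratio of the actual law to the reference law converges to

$$\langle h,Z\rangle-\tfrac12|h|^2+\langle\Pi EZ,\,Z'+Z''\rangle-|\Pi EZ|^2 .$$

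Conditioning on $Z$ shows that its exponential has mean one, so Le Cam's lemmas apply. In the limit under the actual law, $\Pi Z'$ and $\Pi Z''$ are conditionally independent Gaussian vectors given $Z$, with the same mean and with covariance $\Pi$. Thus $P_n^*$ converges in law to $\langle\Lambda\xi,\xi\rangle$.

The tail bound in the proof of Lemma 1 now gives $|P_n^*(m)-T_m|<e_m$ for all $m$, with probability at least $1-\delta/3-o(1)$. The rule minimizes $D_n+2P_n^*$, so on the intersection with (5) we have $R_{\hat m}-3e_{\hat m}\le R_k+3e_k$. Replacing $\delta$ with $\delta/2$ completes the proof. □

## 5 Gaussian examples and lower bounds

We build one collection of models and several sampling scenarios with nearly the same law for the record but different losses. The rule sees real numbers with unlimited precision, so the laws must be close in total variation. To achieve this we randomize the misspecification and match finitely many linear functionals, in the spirit of the moment-matching method of [11].

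### 5.1 A Gaussian family

Let $Y$ be uniform on $\{-1,1\}$ and let $X=(C,S,U)$. The *cell* $C$ is uniform on $\{0,\dots,M\}$ and independent of $Y$. Given $C=g$ and $Y=y$, the scalar $S$ and the vector $U$ are independent, with

$$S\sim\mathcal N(y\omega_g,\ \omega_g),\qquad U\sim\mathcal N(\alpha_g+y\beta_g,\ I).$$

With $\phi$ the standard Gaussian density, the joint density is

$$\frac{p_{\omega_g}(s)}{M+1}\ \frac{e^{ys}}{2\cosh s}\ \phi(u-\alpha_g-y\beta_g),\qquad p_\omega(s)=\frac{e^{-s^2/(2\omega)-\omega/2}}{\sqrt{2\pi\omega}}\cosh s. \tag{9}$$

Half the log-odds of $Y$ given $X$ equals $s+\beta_g\cdot(u-\alpha_g)$. The function

$$\mu(\omega)=\int p_\omega(s)\cosh^{-2}(s)\,ds$$

decreases continuously from $1$ to $0$ on $(0,\infty)$. Fix $\omega$ with $\mu(\omega)=\lambda$, and let $\omega'>\omega$ be chosen later. Both $\mu(\omega')$ and $p_{\omega'}(0)$ tend to zero as $\omega'\to\infty$.

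A *slot* is a pair formed by a cell and a coordinate of $U$. It carries two mean parameters $(\alpha,\beta)$. A model declares each slot to be *off* ($\alpha=\beta=0$), *free*, or *tied at angle $\varphi$*, meaning $(\alpha,\beta)\in\mathbb R(\cos\varphi,\sin\varphi)$. In every model the $\omega_g$ are free, and the vector of all means is confined to the unit ball.

In *scenario* $k\in\{1,\dots,M\}$ we have $\omega_0=\omega_k=\omega$, and $\omega_g=\omega'$ in the other cells. The density $p_0$ has zero means. The density $p_n$ has means $h/\sqrt{n'}$, where $n'=n/(M+1)$ and $h=(h^\alpha,h^\beta)$ is a fixed vector.

The normalized scores of the slot $(g,j)$ are

$$\sqrt{M+1}\,\mathbf 1_{C=g}U_j\qquad\text{and}\qquad\sqrt{M+1}\,\mathbf 1_{C=g}YU_j .$$

These scores are orthonormal, and we use them to identify vectors of means with functions. The projection $\Pi$ annihilates the first score and replaces $Y$ with $Y-\tanh S$ in the second. Distinct slots thus generate orthogonal $\Pi$-invariant spaces, and

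$$|\Pi v|^2=\sum_g\mu(\omega_g)\,|v_g^\beta|^2 .$$

A tied slot gives $\Lambda_m$ the eigenvalue $\mu(\omega_g)\sin^2\varphi$. A free slot gives the eigenvalues $0$ and $\mu(\omega_g)$. The scores of the $\omega_g$ are orthogonal to the others and annihilated by $\Pi$. Hence $\|\Lambda_m\|\le\lambda$.

By (9), the estimate $\hat\omega_g$ is the same in all models, for both likelihoods and at all EM steps. It is the positive number for which $\hat\omega_g^2+\hat\omega_g$ equals the average of $s_i^2$ in cell $g$. From now on, $E_m$ refers to the mean parameters only.

Let $\zeta_i$ be $u_i$ minus its true conditional mean given $(c_i,y_i)$, and call $(c_i,s_i,y_i,\zeta_i)_{i\le n}$ the *noise*. Its law does not involve $h$. Let $\ell_J^*$ be the joint log-likelihood at $\hat\omega$ and the true means. The pair $(\ell_J^*,\ell_C^*)$ is a function of the noise alone. By symmetry between the cells, its law does not depend on $k$.

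For each model consider the $2N+4$ numbers

$$2\{\ell_J^*-\ell_J(\hat\theta_m)\},\quad D_n(m),\quad 2\{\ell_X(\theta_m^{(t)})-\ell_X(\hat\theta_m)\},\quad 2\{\ell_J(\hat\theta_m)-\ell_J(\theta_m^{(t)})\}, \tag{10}$$

where $t\in\{1,\dots,N,\infty\}$. Let $F_n(h)$ be the array of these numbers over all models, viewed as a function of $h$ for fixed noise. The record is a fixed linear function of $(\ell_J^*,\ell_C^*,F_n(h))$.

We index the last $2N+2$ numbers in (10) by the family $\mathcal F$ of the functions

$$f(u)=1-u^{2t}\qquad\text{and}\qquad f(u)=\frac{(1-u^t)^2}{1-u},$$

respectively, with $u^\infty=0$.

**Lemma 2.** *Each scenario and each $h$ define a problem in $\mathcal P(\lambda)$. With $Z=h+\xi$ and $\hat v=E_mZ$, the losses $L_n(m)$ and $L_n'(m)$ converge jointly in law to*

$$\sum_g\mu(\omega_g)|\hat v_g^\beta-h_g^\beta|^2\qquad\text{and}\qquad\sum_gp_{\omega_g}(0)|\hat v_g^\beta-h_g^\beta|^2. \tag{11}$$

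*On any closed ball of values of $h$, there are random $C^1$ functions $\bar F_n$, determined by the noise, such that $\mathbb P(F_n(h)=\bar F_n(h))\to1$ for each $h$. They converge in law, for the $C^1$ norm, to the function $F(h,\xi)$ whose entries for model $m$ are*

$$|h|^2+2\langle h,\xi\rangle-|E_mZ|^2,\quad |\Pi(I-E_m)Z|^2-|\Pi Z|^2,\quad \big(\langle f(\Lambda_m)\Gamma_mZ,\Gamma_mZ\rangle\big)_{f\in\mathcal F}. \tag{12}$$

PROOF. Write the current means as $(\alpha,\beta)=v/\sqrt{n'}$ and the updated means as $(\alpha',\beta')=v'/\sqrt{n'}$. Up to terms free of $v'$, the EM objective is the sum over the observations of

$$u\cdot\alpha'-\tfrac12(|\alpha'|^2+|\beta'|^2)+\tanh\{s+\beta\cdot(u-\alpha)\}\ \beta'\cdot(u-\alpha'),$$

where each observation uses the parameters of its cell and $u=\zeta+(h^\alpha+yh^\beta)/\sqrt{n'}$.

Each of $\ell_J-\ell_J^*$, $\ell_C-\ell_C^*$ and this objective is a sum of $n$ independent, identically distributed smooth functions of $(h,v,v')/\sqrt{n'}$. The summands vanish at the origin and have centered gradients there. Near the origin, their derivatives of order at most three are bounded by a polynomial in $|\zeta|$.

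Each sum therefore differs from its second-order Taylor polynomial by $O_P(n^{-1/2})$, in the $C^2$ norm on compact sets of $(h,v,v')$. By the central limit theorem and the law of large numbers, the three sums converge jointly in law, for that norm, to

$$-\tfrac12|h-v|^2-\langle\xi,h-v\rangle,\qquad\langle Z,\Pi v\rangle-\tfrac12|\Pi v|^2,\qquad\langle(I-\Pi)Z+\Pi v,v'\rangle-\tfrac12|v'|^2 .$$

The marginal log-likelihood is the difference of the first two, and its limiting Hessian on the model is $-(I-\Lambda_m)$. Thus all the limiting maximization problems are strictly concave. By the implicit function theorem, the local maximizers and the first $N$ EM iterates converge in $C^1$ as functions of $h$. Let $\bar F_n$ be the array computed from them.

The limiting recursion is $v^{(t+1)}=E_m(I-\Pi)Z+\Lambda_mv^{(t)}$. Hence $v^{(t)}-\tilde v=\Lambda_m^t(\hat v-\tilde v)$, and (6) gives (12).

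It remains to identify the local maximizers with the global ones. The joint log-likelihood and the EM objective are concave in the means being optimized. For the marginal likelihood, the identity $\mathbb E[U|C=g,S]=\alpha_g+\beta_g\tanh S$ shows that zero means are identifiable. Wald's consistency argument [15, Section 5.2] applies on the unit ball, so the global maximizer tends to zero under $p_0$. The bound on third derivatives makes the log-likelihood strictly concave on a fixed neighborhood of zero, with probability tending to one. The local and global maximizers then coincide. Condition (R1) is immediate from (9), so this also holds under $p_n$ by contiguity. Together with the explicit form of $\hat\omega_g$, this proves (R2).

For the losses, let $\Delta$ and $\Delta^*$ be the fitted and true values of $\beta_g\cdot(u-\alpha_g)$. Then $\sqrt{n'}(\Delta-\Delta^*)\to(v_g^\beta-h_g^\beta)\cdot u$. The divergence between the two conditional laws of $Y$ is $\frac12(\Delta-\Delta^*)^2\cosh^{-2}(s+\bar\Delta)$ for an intermediate value $\bar\Delta$. The excess error rate is the integral of $|\tanh(s+\Delta^*)|$ over the region where $s$ lies between $-\Delta$ and $-\Delta^*$.

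In cell $g$, the density of $(S,U)$ is $p_{\omega_g}(s)$ times a factor that tends to $\phi(u)$, uniformly in $s$, and is $O(e^{-|u|^2/4})$. Dominated convergence gives (R3) and (11). □

### 5.2 Prescribing the record

A *table* consists of numbers

$$T_{km}\in\{0,1\},\qquad 0\le G_{km}\le\kappa B_{km},\qquad z_k\ge0\qquad(1\le k,m\le M).$$

Its risks are $R_{km}=B_{km}+T_{km}$. The *signature* $\sigma_k$ of scenario $k$ is the record obtained by setting $\ell_J^*=\ell_C^*=0$ and giving the numbers (10) the values

$$0,\qquad B_{km}-T_{km}-z_k,\qquad\big((G_{km}+T_{km})f(\lambda)\big)_{f\in\mathcal F}. \tag{13}$$

Put $\chi=p_\omega(0)/\lambda$, which depends only on $\lambda$.

**Proposition 4.** *Fix $\lambda$, $N$, a table and $\varepsilon>0$. For arbitrarily large $H$, there is a collection of $M$ models and, for each $k$, a family of problems in $\mathcal P(\lambda)$ on this collection, indexed by a point $\tau$ of a cube, with the following properties when $\tau$ is uniform and $n$ is large.*

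*(a) In scenario $k$, the law of the record is within $\varepsilon$, in total variation, of the law of $\Xi_n+H\sigma_k$, where the law of the random array $\Xi_n$ does not depend on $k$.*

*(b) In scenario $k$, with probability at least $1-\varepsilon$, both $L_n(m)/H$ and $L_n'(m)/(\chi H)$ are within $\varepsilon$ of $R_{km}$ for all $m$.*

*If $T_{km}$ is nondecreasing in $m$ for every $k$, the problems belong to $\mathcal N(\lambda)$.*

PROOF. Let $q=2N+3$ and define $\psi:[0,\lambda]\to\mathbb R^q$ by

$$\psi(u)=\Big(1,\ \Big(\frac{u f(u)}{1-u}\Big)_{f\in\mathcal F}\Big).$$

The family $\mathcal F$ consists of $1/(1-u)$ and of one polynomial of each degree $0,\dots,2N$, so it is linearly independent. Only the first coordinate of $\psi$ is nonzero at $u=0$, so the coordinates of $\psi$ are linearly independent too. We can therefore fix $u_1,\dots,u_q\in(0,\lambda)$ such that the $\psi(u_i)$ form a basis of $\mathbb R^q$. Two more points $u_{q+1},u_{q+2}\in(0,\lambda)$ will be taken close to $0$ and to $\lambda$, respectively. Define $\varphi_i\in(0,\pi/2)$ by $u_i=\lambda\sin^2\varphi_i$.

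*The models.* Let $d$ be a large integer and $H=\lambda d$. We use four kinds of slots. All other slots are off and have zero true means.

- Each cell $g\ge1$ contains a *block* of $d$ slots with zero true means. In model $m$ they are tied at $\pi/2$ if $T_{gm}=1$, and off otherwise.
- Cell 0 contains one *signal slot*, tied at $\pi/2$ in every model. It has $h^\alpha=0$ and $\lambda(h^\beta)^2=Hz_k$.
- Cell 0 contains *bias slots* $(m,i)$ for $1\le m\le M$ and $1\le i\le q+2$. Slot $(m,i)$ is off before model $m$, tied at $\varphi_i$ in model $m$, and free afterwards. It has $h^\beta=0$ and $\lambda\cos^2\varphi_i\sin^2\varphi_i\,(h^\alpha)^2=Hw_{mi}$.
- Cell 0 contains *padding slots* $(m,0)$ for $1\le m\le M$. Slot $(m,0)$ is off up to and including model $m$, and free afterwards. It has $h^\beta=0$ and $(h^\alpha)^2=Hw_{m0}$.

All entries of $h$ are taken nonnegative. The weights $w$ will depend on $k$ and $\tau$, but the models do not. The models are nested if the $T_{gm}$ are nondecreasing in $m$.

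*The main term.* The array (12) is a sum of contributions of the slots. Define its *main term* by taking expectations in the blocks and setting $\xi=0$ in cell 0.

In model $m$, bias slot $(m,i)$ then has $\hat v^\beta=h^\alpha\cos\varphi_i\sin\varphi_i$. It contributes $\lambda(\hat v^\beta)^2=Hw_{mi}$ to the loss and to the second entry of (12). Its contribution to $|\Gamma_mh|^2$ is

$$\frac{\lambda^2\sin^2\varphi_i\,(\hat v^\beta)^2}{1-u_i}=Hw_{mi}\,\frac{u_i}{1-u_i},$$

carried by the eigenvalue $u_i$. In the other models this slot affects only the first entry of (12), and so does every padding slot.

A slot of an active block in cell $g$ contributes, in expectation, $\mu(\omega_g)$ to the loss and $-1$ to the first entry of (12). It contributes $-\mu(\omega_g)$ to the second entry and $\mu(\omega_g)f(\mu(\omega_g))$ to the entry indexed by $f$. The last $q$ entries of the main term for model $m$, divided by $H$, are therefore

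$$\sum_{i=1}^{q+2}w_{mi}\psi(u_i)+T_{km}\big(-1,(f(\lambda))_f\big)-(z_k,0)+o(1). \tag{14}$$

Here $o(1)$ is the contribution of the blocks in the cells $g\ne k$. It does not depend on $d$ or $w$, and it tends to zero as $\omega'\to\infty$.

*Matching.* Set $w_{m,q+1}=B_{km}-G_{km}/\kappa$ and $w_{m,q+2}=G_{km}/\kappa$. These weights are nonnegative, and

$$w_{m,q+1}\psi(0)+w_{m,q+2}\psi(\lambda)=\big(B_{km},\,(G_{km}f(\lambda))_f\big).$$

Without its terms $i\le q$, expression (14) thus tends to the last $q$ entries of (13) as $u_{q+1}\to0$, $u_{q+2}\to\lambda$ and $\omega'\to\infty$.

Put $\eta=\varepsilon/(6q)$. Fix these three quantities so that, for all $k$ and $m$, the remaining discrepancy is cancelled by a combination $\sum_{i\le q}\gamma_{kmi}\psi(u_i)$ with $|\gamma_{kmi}|\le\eta/2$. We also require $M\mu(\omega')/\lambda$ and $Mp_{\omega'}(0)/p_\omega(0)$ to be at most $\varepsilon/3$.

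Let $\rho=d^{-1/4}$, and let $\tau=(\tau_{mi})_{1\le m\le M,\,0\le i\le q}$ range over the unit cube. Set

$$w_{mi}=\eta+\gamma_{kmi}+\rho\tau_{mi}\qquad(1\le i\le q).$$

The first entry of the main term for model $m$, divided by $H$, is $\sum_{j\ge m}w_{j0}$ plus an affine function of the other weights, whose coefficients do not depend on $d$. Solve this triangular system for the $w_{j0}$ so that the entry equals $\Theta(M+1-m)+\rho\tau_{m0}$. For a large constant $\Theta$, independent of $k$, $d$ and $\tau$, all the $w_{j0}$ are at least $1$.

The main term is now exactly

$$H\big(\Sigma_k+\Sigma_0+\rho\,\Psi\tau\big), \tag{15}$$

where $\Sigma_k$ is the array (13). The array $\Sigma_0$ and the invertible matrix $\Psi$ depend neither on $k$ nor on $d$. Moreover $h=\sqrt H\,h_k(\rho\tau)$, where $h_k$ does not depend on $d$. The function $h_k$ is smooth, because the weights that vary with $\tau$ stay away from zero.

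*Total variation.* The blocks deviate from their expectation by $O_P(\sqrt d)$, and this deviation does not involve $\tau$. The contribution of cell 0 is quadratic in $(h,\xi)$ and involves a number of variables independent of $d$. It deviates from its main term by $O_P(\sqrt d)$, and the derivative of this deviation in $\tau$ is $O_P(\rho\sqrt d)$, uniformly on the cube. Since $H\rho=\lambda d^{3/4}$, it follows that $F(h,\xi)$ is obtained from (15) by replacing $\tau$ with $\tau+e(\tau)$, where $\|e\|_{C^1}=O_P(d^{-1/4})$.

Let $0<\gamma<1/2$. Take $d$ large, and then $n$ large. By Lemma 2, with probability at least $1-\gamma$ over the noise, $\bar F_n(h)$ has the same form with a function $e_n$ satisfying $\sup|e_n|\le\gamma$ and $\sup\|De_n\|\le\gamma$.

Fix such a value of the noise. The map $\tau\mapsto\tau+e_n(\tau)$ is injective on the cube. By the contraction principle, its image contains $[\gamma,1-\gamma]^{M(q+1)}$. On this set the density of $\tau+e_n(\tau)$ is at least $(1+\gamma)^{-M(q+1)}$. The total variation distance from the law of $\tau+e_n(\tau)$ to that of $\tau$ is therefore at most

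$$1-\Big(\frac{1-2\gamma}{1+\gamma}\Big)^{M(q+1)} .$$

By dominated convergence over $\tau$, we also have $F_n(h)=\bar F_n(h)$ with probability tending to one. For small $\gamma$, the joint law of the noise and $F_n(h)$ is thus within $\varepsilon$ of the joint law of the noise and (15). Let $\Xi_n$ be the record built from $(\ell_J^*,\ell_C^*,H\Sigma_0+H\rho\Psi\tau)$. Its law does not depend on $k$, which proves (a).

*The losses.* Apply the same decomposition to (11), with the first sum divided by $H$ and the second by $\chi H$. As $d\to\infty$, cell 0 contributes $B_{km}+\sum_{i=1}^{q}w_{mi}+o_P(1)$ to each, and cell $k$ contributes $T_{km}+o_P(1)$. The other cells contribute at most $\varepsilon/3+o_P(1)$. For large $d$ we have $\sum_{i=1}^qw_{mi}\le2q\eta=\varepsilon/3$, and (b) follows. □

We use Proposition 4 three times, in the same way. Fix $K\ge1$ and $A$. Say that a rule *fails* if both

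$$L_n(\hat m)>K\min_mL_n(m)+A\qquad\text{and}\qquad L_n'(\hat m)>K\min_mL_n'(m)+A .$$

Call model $m$ *bad* in scenario $k$ if $R_{km}>K\min_jR_{kj}$. For small $\varepsilon$ and large $H$, selecting a bad model implies failure on the event in (b).

Suppose that the part of $\sigma_k$ read by the rule does not depend on $k$. By (a), there are probability vectors $\pi_n$ on $\{1,\dots,M\}$ such that, in every scenario $k$ and for large $n$,

$$\int\mathbb P_{n,k,\tau}(\text{failure})\,d\tau\ \ge\sum_{m\text{ bad in }k}\pi_n(m)-2\varepsilon. \tag{16}$$

By the reverse Fatou lemma, some fixed $\tau$ then has a failure probability whose upper limit is at least that of the right side.

### 5.3 Choosing among arbitrary models

**Proposition 5.** *Let $1\le K<1+2\kappa$. For all $N$, $M\ge2$, $A$ and $\delta>0$, there is a collection of $M$ models with the following property. For every likelihood rule of order $N$, some problem in $\mathcal P(\lambda)$ on this collection has*

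$$\limsup_n\mathbb P(\text{failure})\ge1-1/M-\delta .$$

PROOF. Take $z_k=0$ and the following table.

| | $T_{km}$ | $G_{km}$ | $B_{km}$ | $R_{km}$ |
|---|---|---|---|---|
| $m=k$ | $0$ | $1$ | $1/\kappa$ | $1/\kappa$ |
| $m\ne k$ | $1$ | $0$ | $1+1/\kappa$ | $2+1/\kappa$ |

In both rows $B-T=1/\kappa$ and $G+T=1$, so the signature does not depend on $k$. The ratio of the two risks is $1+2\kappa$, so every $m\ne k$ is bad in scenario $k$. Some $k$ has $\pi_n(k)\le1/M$ for infinitely many $n$. Apply (16) with $2\varepsilon\le\delta$. □

In this example the rule finds the only good model essentially no more often than a uniform random choice would.

### 5.4 Choosing among nested models

**Proposition 6.** *Let $1\le K<1+a\kappa$. There is an integer $M$, depending only on $K$ and $\lambda$, such that for all $N$ and $A$ some nested collection of $M$ models has the following property. For every likelihood rule of order $N$, some problem in $\mathcal N(\lambda)$ on this collection has*

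$$\limsup_n\mathbb P(\text{failure})\ge\frac1{2M}.$$

PROOF. Let $D_1>\dots>D_M$ be equally spaced numbers from $D_1=a-1$ to $D_M=-1$. Put

$$T_{km}=\mathbf 1_{m>k},\quad G_{km}=1-T_{km},\quad z_k=\max(0,\,1/\kappa-D_k),\quad B_{km}=D_m+z_k+T_{km}.$$

For $m\le k$ we have $B_{km}\ge D_k+z_k\ge1/\kappa$, and for $m>k$ we have $B_{km}\ge0$. So this is a table, and it gives nested models. Since $B_{km}-T_{km}-z_k=D_m$ and $G_{km}+T_{km}=1$, the signature does not depend on $k$.

We show that every model is bad in some scenario. In scenario $M$, we have $R_{MM}=1/\kappa$ and $R_{M1}=a+1/\kappa$. The ratio is $1+a\kappa$, so model 1 is bad.

In scenario $k<M$, the inequalities $a\le2$ and $a(a-1)\kappa\le2$ give

$$0<R_{kk}=\max(D_k,1/\kappa)\le\frac2{a\kappa},\qquad R_{k,k+1}-R_{kk}=2-\frac a{M-1}\ge2\Big(1-\frac1{M-1}\Big).$$

Hence $R_{k,k+1}/R_{kk}\ge1+a\kappa\{1-1/(M-1)\}$. For large $M$ this exceeds $K$, so model $k+1$ is bad in scenario $k$.

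Some model $m$ has $\pi_n(m)\ge1/M$ for infinitely many $n$. Apply (16), with $\varepsilon\le1/(4M)$, in a scenario where $m$ is bad. □

### 5.5 BEC and deterministic penalties

**Proposition 7.** *Consider either the rules that read only $(\ell_J(\hat\theta_m),\mathrm{BEC}(m))_m$, or the rules that read only $(\ell_J(\hat\theta_m),\ell_C(\hat\theta_m))_m$. For all $K\ge1$, $A$ and $\delta>0$, there is a pair of nested models such that, for every rule of the chosen kind, some problem in $\mathcal N(\lambda)$ on this pair has*

$$\limsup_n\mathbb P(\text{failure})\ge1/2-\delta .$$

PROOF. By (13), the values of $\ell_J(\hat\theta_m)$, $-2\,\mathrm{BEC}(m)$ and $-2\ell_C(\hat\theta_m)$ in the signature are

$$0,\qquad B_{km}+G_{km}-z_k,\qquad B_{km}-T_{km}-z_k .$$

Take $M=2$, $G=0$ and $z=0$. Let $T_{12}=1$, and let the other $T_{km}$ be zero. Put $B_{11}=B_{21}=1/(2K)$ and $B_{22}=0$. Put $B_{12}=0$ for the first kind of rule and $B_{12}=1$ for the second.

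In either case the part of the signature read by the rule is the same in both scenarios. Model 2 is bad in scenario 1, and model 1 is bad in scenario 2. One of them has $\pi_n(m)\ge1/2$ for infinitely many $n$, and (16) applies. □

Propositions 1 and 5 prove part 1 of the theorem. Propositions 1, 2 and 6 prove part 2, and Proposition 7 proves part 3.

## 6 Discussion

The theorem shows how far the approach of [4] can be taken in the local setting. No reading of the BEC curve, and no deterministic penalty added to it, gives a finite oracle constant. Keeping the two terms of (1) separate does give one. For general collections, doubling the penalty is already optimal, and it requires no knowledge of $\lambda$. For nested collections a better constant exists exactly when $\lambda>1/2$. The plateau rule (7) attains it, and as $\lambda\to1$ its constant is asymptotically half the general one.

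The results also bear on the suggestion in [4] to simplify the mixture fit. Dropping the fit altogether destroys every finite constant. Recombining the likelihoods from a fixed number of EM steps cannot beat the constants above. Two supervised fits on imputed labels need no marginal maximization and give constant one.

These conclusions have limits. They are worst-case statements, and they do not contradict the good behavior of BEC in the experiments of [4]. The upper bounds require regular, locally misspecified models, which excludes mixtures with superfluous components. For the error rate we prove only the lower bounds. The nested lower bound concerns guarantees that hold with high probability, and we do not claim it for the expected loss. Finally, the exact integrated conditional likelihood is not a likelihood rule in our sense, so the theorem does not determine its oracle constant.
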